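\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\fp}{\bullet}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\tK}{\tilde{\mathcal{K}}}
\newcommand{\tL}{\tilde{\mathcal{L}}}

\title{Online linear optimization with load-adaptive log-determinant regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear optimization over positive semi-definite matrices with trace at most $\tau$ and diagonal entries at most $\beta$, against loss matrices of entrywise $\ell_1$-norm at most $g$. Moridomi, Hatano and Takimoto proved the regret bound $175g\sqrt{\beta\tau T}$ for this problem. We replace it by a bound that depends on how the losses are distributed over the rows. The distribution is described by a vector $\sigma$ of row loads, with $\|\sigma\|_2\le g\sqrt T$. We determine the minimax regret for every $\sigma$ up to a universal constant, and attain it by a Follow the Regularized Leader algorithm that knows none of $\sigma$, $g$ and $T$. In particular, the regret is $O(p\,\beta^{1/p}\tau^{1-1/p}\|\sigma\|_p)$ for all $p\ge1$ at once, and the earlier rate is the case $p=2$. For online max-cut we obtain $O(\sum_i\sqrt{d_i})$, where $d_i$ counts the queries involving node $i$, and this is optimal for every query sequence. We also lower the worst-case constant from $175$ to $1.86$ and show that it cannot be lowered below $\sqrt3\approx1.73$.
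\end{abstract}

\section{Introduction}

In online matrix prediction, an algorithm is repeatedly asked for one entry of a matrix and is compared with the best fixed matrix in some class. In collaborative filtering, for example, each query is a user-item pair and the class consists of matrices of small trace norm. The difficulty of such a task depends on where the queries fall: a few users may account for most of them, or they may be spread evenly. A regret bound stated in terms of the number $T$ of rounds does not see this difference.

Hazan, Kale and Shalev-Shwartz~\cite{HKS} reduced online matrix prediction to online semi-definite programming (online SDP) with sparse losses. The decisions there are $N\times N$ positive semi-definite matrices with trace at most $\tau$ and diagonal at most $\beta$. With the von Neumann entropy they obtained regret of order $\sqrt{\beta\tau T\ln N}$. Christiano~\cite{Chr} used the log-determinant to remove the logarithm for online max-cut and related problems, and Awasthi et al.~\cite{ACLR} sharpened his analysis by working with the Hessian. Moridomi, Hatano and Takimoto~\cite{MHT} proved the bound $175g\sqrt{\beta\tau T}$ for all losses of entrywise $\ell_1$-norm at most $g$. Liu et al.~\cite{LMHT} extended it to a trace constraint weighted by a matrix given in advance. In the unweighted case their rate is the same.

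Some bounds that depend on the queries are also known. For the trace norm ball of radius $\tau$, Foster, Rakhlin and Sridharan~\cite{FRS} obtain regret of order $\tau\sqrt{d_{\max}\ln N}$, where $d_{\max}$ is the largest number of queries in a row or column. This bound does not use $\beta$, and it is governed by the single busiest row. AdaGrad~\cite{DHS} and its row-wise version~\cite{ZYZ} adapt to each entry or row, but they do not exploit positive semi-definiteness. The row-wise bound scales with the Euclidean diameter of a row, which is of order $\sqrt n$ for cuts on $n$ nodes.

We assign a \emph{load} to each row. For single-entry queries it is essentially the square root of the number of queries in that row. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the sorted loads, with $\sigma_i=0$ for $i>N$, and let $k=\lceil\tau/\beta\rceil$. Define $\Lambda(\sigma)=\Lambda_1+\Lambda_2+\Lambda_3+\Lambda_4$, where
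\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda_1&=\beta\sum_{i\le k}\sigma_i, &
\Lambda_2&=\sqrt{\beta\tau\min\Bigl\{\sum_{i\le k}\sigma_i^2,\ \sum_{i>k}\sigma_i^2\Bigr\}},\\
\Lambda_3&=\tau\sum_{j\ge1}\frac{\sigma_{2^jk}}{\sqrt j}, &
\Lambda_4&=\tau\sum_{j\ge1}\min\{g,\sigma_{2^jk}\}.
\end{aligned}
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item We give an algorithm with regret $O(\Lambda(\sigma))$ on every loss sequence, under the hypotheses of~\cite{MHT} (Theorem~\ref{thm:main}). The quantity $\Lambda(\sigma)$ is always $O(g\sqrt{\beta\tau T})$, and it can be smaller by a power of $N$.
\item We prove a lower bound $\Omega(\Lambda(\sigma))$ for every $\sigma$ and all values of the parameters (Theorem~\ref{thm:lower}). So $\Lambda$ is the best monotone bound in terms of the sorted loads, up to a constant.
\item For online max-cut we obtain a bound that is optimal for each fixed query sequence. For collaborative filtering with power-law queries we improve on both~\cite{MHT} and~\cite{FRS} by a polynomial factor.
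\item We show that the best constant in the bound of~\cite{MHT}, over all algorithms, lies between $\sqrt3$ and $1.86$ (Theorem~\ref{thm:const}).
\end{enumerate}

Our regularizer sums log-determinants over the principal submatrices given by the level sets of the loads, and over a geometric range of scales. The first sum is a Lov\'asz extension~\cite{Lov}. We borrow the use of the Hessian from~\cite{ACLR}, the measurement of strong convexity against the losses from~\cite{Chr,MHT}, and square-root weights from~\cite{DHS}. We also use a second-order linear correction, a device from prediction with expert advice~\cite{HK,SL}.

\section{Problem setting}

\subsection{Notations}

Matrices are real and symmetric unless stated otherwise. We write $X\succeq0$ for positive semi-definiteness, $E$ for the identity, $e_a$ for the $a$-th unit vector, $X\fp L=\sum_{a,b}X_{ab}L_{ab}$, and $\|L\|_1=\sum_{a,b}|L_{ab}|$. The Frobenius norm is $\|\cdot\|_{\mathrm{Fr}}$. For $A\subseteq[N]=\{1,\dots,N\}$, the principal submatrix on $A$ is $X_A$. For $z\in\mathbb R_+^N$, the $m$-th largest component is $z^*_m$, with $z_m^*=0$ for $m>N$. We put $x_+=\max\{x,0\}$. The Bregman divergence of a differentiable convex function $R$ is
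\[
D_R(Y,X)=R(Y)-R(X)-\nabla R(X)\fp(Y-X).
\]

\subsection{Online SDP problem}

As in~\cite{MHT}, let
\[
\tK=\{X\succeq0:\Tr X\le\tau,\ X_{aa}\le\beta\ \text{for all }a\in[N]\},\qquad
\tL=\{L:\|L\|_1\le g\}.
\]
The decision space $\calK$ is any nonempty closed convex subset of $\tK$. In round $t$ the algorithm picks $X_t\in\calK$, observes $L_t\in\tL$, and pays $L_t\fp X_t$. Its regret is
\[
\Reg=\sum_{t=1}^TL_t\fp X_t-\min_{U\in\calK}\sum_{t=1}^TL_t\fp U .
\]
We assume $\beta\le\tau\le N\beta$, since otherwise one parameter can be decreased without changing $\tK$. Then $k=\lceil\tau/\beta\rceil$ satisfies $k\le N$ and $\tau\le\beta k\le2\tau$. We put $J=\lfloor\log_2(N/k)\rfloor$.

\begin{defi}
Let $\gamma_t=\|L_t\|_1$ and $r_{t,a}=\sum_b|L_{t,ab}|$. The load of row $a$ after round $t$ is
\[
w_{t,a}=\Bigl(\sum_{s\le t}\gamma_sr_{s,a}\Bigr)^{1/2}.
\]
The profile $\sigma$ of the loss sequence is the vector $w_T$ sorted in non-increasing order.
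\end{defi}

Since $\sum_ar_{t,a}=\gamma_t$, we have $\|\sigma\|_2^2=\sum_t\gamma_t^2\le g^2T$. The increments $\delta_{t,a}=w_{t,a}-w_{t-1,a}$ and the loads satisfy
\begin{equation}\label{eq:load}
\gamma_tr_{t,a}=w_{t,a}^2-w_{t-1,a}^2\le2w_{t,a}\delta_{t,a},\qquad r_{t,a}\le w_{t,a}.
\end{equation}

\section{FTRL and its known regret bounds}

Given differentiable convex regularizers $R_0,R_1,\dots$, Follow the Regularized Leader (FTRL) chooses
\[
X_{t+1}\in\arg\min_{X\in\calK}\Phi_t(X),\qquad \Phi_t(X)=R_t(X)+\sum_{s\le t}L_s\fp X.
\]
Here $R_t$ may depend on $L_1,\dots,L_t$. The following inequality is standard.

\begin{lemm}\label{lem:ftrl}
If $R_0\ge0$ on $\calK$, then for every $U\in\calK$,
\begin{multline*}
\sum_{t=1}^TL_t\fp(X_t-U)\le R_T(U)+\sum_{t=1}^T\Bigl[L_t\fp(X_t-X_{t+1})\\
-D_{R_{t-1}}(X_{t+1},X_t)-(R_t-R_{t-1})(X_{t+1})\Bigr].
\end{multline*}
\end{lemm}
\begin{proof}
First-order optimality of $X_t$ gives $\Phi_{t-1}(X_{t+1})-\Phi_{t-1}(X_t)\ge D_{R_{t-1}}(X_{t+1},X_t)$. Hence
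\[
\Phi_t(X_{t+1})-\Phi_{t-1}(X_t)\ge L_t\fp X_{t+1}+(R_t-R_{t-1})(X_{t+1})+D_{R_{t-1}}(X_{t+1},X_t).
\]
Sum over $t$, and use $\Phi_0(X_1)\ge0$ and $\Phi_T(X_{T+1})\le\Phi_T(U)$.
\end{proof}

The theorem that we improve uses one fixed regularizer.

\begin{theo}[Moridomi et al.~\cite{MHT}]\label{thm:old}
On $(\tK,\tL)$, FTRL with a suitable multiple of $-\ln\det(X+\beta E)$ has $\Reg\le175g\sqrt{\beta\tau T}$.
\end{theo}

\section{Online matrix prediction and its reduction to online SDP}

An online matrix prediction (OMP) problem is given by a class $\calW\subseteq[-1,1]^{m\times n}$ of not necessarily symmetric matrices and a number $G>0$. In round $t$ the algorithm receives a pair $(i_t,j_t)$, predicts $\hat y_t\in[-1,1]$, and then sees a convex $G$-Lipschitz loss $\ell_t$. Its regret is
\[
\Reg_{\rm OMP}=\sum_t\ell_t(\hat y_t)-\inf_{W\in\calW}\sum_t\ell_t(W_{i_tj_t}).
\]
If all matrices in $\calW$ are symmetric, put $\mathrm{sym}(W)=W$ and assume $i_t\ne j_t$. Otherwise put $\mathrm{sym}(W)=\bigl(\begin{smallmatrix}0&W\\W^\T&0\end{smallmatrix}\bigr)$. Let $\nu$ be the order of $\mathrm{sym}(W)$. Each query is then an off-diagonal position $(a_t,b_t)$ of $\mathrm{sym}(W)$. The \emph{degree} $d_a$ is the number of rounds with $a\in\{a_t,b_t\}$.

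The class is $(\beta,\tau)$-decomposable if every $\mathrm{sym}(W)$ equals $P-Q$ for some $P,Q\succeq0$ with diagonal entries at most $\beta$ and $\Tr(P+Q)\le\tau$. The three standard examples are from~\cite{HKS}.

\medskip\noindent\textbf{Online max-cut:} $W_{ij}=-z_iz_j$ with $z\in\{-1,1\}^n$, and $\ell_t(\hat y)=|\hat y-y_t|/2$ with $y_t\in\{-1,1\}$. The class is $(1,n)$-decomposable.

\medskip\noindent\textbf{Online gambling:} $W_{ij}$ indicates whether $i$ precedes $j$ in a permutation of $[n]$. The class is $(O(\ln n),O(n\ln n))$-decomposable.

\medskip\noindent\textbf{Online collaborative filtering:} $\calW$ consists of the matrices in $[-1,1]^{m\times n}$ of trace norm at most $\tau$. It is $(\sqrt{m+n},2\tau)$-decomposable.

\begin{prop}[Hazan et al.~\cite{HKS}]\label{prop:red}
Let $\calW$ be $(\beta,\tau)$-decomposable and $N=2\nu$. Let $\calK$ consist of the $X\in\tK$ with $|X_{ab}-X_{\nu+a,\nu+b}|\le1$ for all $a,b\in[\nu]$. On the query $(a,b)$, predict $\hat y_t=(X_t)_{ab}-(X_t)_{\nu+a,\nu+b}$, take a subgradient $\ell'_t\in[-G,G]$ of $\ell_t$ at $\hat y_t$, and set
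\[
L_t=\ell_t'\,(e_ae_b^\T+e_be_a^\T-e_{\nu+a}e_{\nu+b}^\T-e_{\nu+b}e_{\nu+a}^\T).
\]
Then $\Reg_{\rm OMP}\le\frac12\Reg$.
\end{prop}

In this reduction $g=4G$, and rows $a$ and $\nu+a$ have load at most $2G\sqrt{d_a}$.

\section{Main results}

\subsection{A general theory}

We start with two lemmas that do not involve determinants. The first allows a different modulus of strong convexity for each entry.

\begin{lemm}\label{lem:avg}
Let $L$ and $\Delta$ be matrices with $\gamma=\|L\|_1>0$, and let $S\subseteq[N]^2$. Suppose that $D\ge0$ and $D\ge\kappa_{ab}\Delta_{ab}^2$ for all $(a,b)\in S$. Then
\[
\sum_{S}|L_{ab}\Delta_{ab}|-D\le\sum_S\frac{|L_{ab}|}{\gamma}\bigl(\gamma|\Delta_{ab}|-\kappa_{ab}\Delta_{ab}^2\bigr).
\]
If all $\kappa_{ab}$ are positive, the right side is at most $\sum_S\gamma|L_{ab}|/(4\kappa_{ab})$.
\end{lemm}
\begin{proof}
The weights $|L_{ab}|/\gamma$ sum to at most one, which gives the first claim. For the second, maximize each term over $|\Delta_{ab}|$.
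\end{proof}

The ranking of the rows by load changes during the game. The second lemma bounds the total growth of the currently leading rows in terms of the final profile.

\begin{lemm}\label{lem:count}
Let $0=z_0\le z_1\le\dots\le z_T$ componentwise in $\mathbb R^N$. For every integer $m\ge1$,
\[
\sum_{t=1}^T\ \sum_{a:\,z_{t,a}\ge2z^*_{t,m}}(z_{t,a}-z_{t-1,a})\le2\sum_{i\le m}z^*_{T,i}.
\]
\end{lemm}
\begin{proof}
Let $H(z)=\sum_{i\le m}z_i^*$. We have $H(z)\le m\theta+\sum_a(z_a-\theta)_+$ for all $\theta\ge0$, with equality at $\theta=z_m^*$. Taking $\theta=z^*_{t,m}$ gives
\[
H(z_t)-H(z_{t-1})\ge\sum_a\bigl[(z_{t,a}-\theta)_+-(z_{t-1,a}-\theta)_+\bigr].
\]
Every summand is nonnegative. If $z_{t,a}\ge2\theta$, the summand is $\min\{z_{t,a}-z_{t-1,a},\,z_{t,a}-\theta\}$, which is at least $(z_{t,a}-z_{t-1,a})/2$. Now sum over $t$.
\end{proof}

\subsection{Strong convexity of log-determinants of submatrices}

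For $A\subseteq[N]$ and $\lambda>0$, define
\[
F_{A,\lambda}(X)=\Tr X_A-\lambda\ln\det(E+X_A/\lambda),\qquad F_{\emptyset,\lambda}=0.
\]

\begin{lemm}\label{lem:F}
The function $F=F_{A,\lambda}$ is convex on the positive semi-definite cone, and for $X,Y\succeq0$ the following hold.
\begin{enumerate}
\item[(i)] If $A\subseteq A'$, then $0\le F_{A,\lambda}(X)\le F_{A',\lambda}(X)\le\Tr X_{A'}$.
\item[(ii)] $D_F(Y,X)\le\Tr X_A+\Tr Y_A$.
\item[(iii)] If $a,b\in A$ (possibly $a=b$) and $X_{aa},X_{bb},Y_{aa},Y_{bb}\le\lambda$, then $D_F(Y,X)\ge(Y_{ab}-X_{ab})^2/(8\lambda)$.
\end{enumerate}
\end{lemm}
\begin{proof}
Put $\Delta=Y_A-X_A$ and $Z=\lambda E+X_A+s\Delta$ for $s\in[0,1]$. The second derivative of $s\mapsto F(X+s(Y-X))$ is $\lambda\|B\|_{\rm Fr}^2$, where $B=Z^{-1/2}\Delta Z^{-1/2}$. This proves convexity. Under the hypothesis of (iii),
\[
|\Delta_{ab}|=|(Z^{1/2}e_a)^\T B(Z^{1/2}e_b)|\le\sqrt{Z_{aa}Z_{bb}}\,\|B\|_{\rm Fr}\le2\lambda\|B\|_{\rm Fr}.
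\]
So the second derivative is at least $\Delta_{ab}^2/(4\lambda)$, and Taylor's formula gives (iii).

Adding an index $a$ to $A$ multiplies $\det(E+X_A/\lambda)$ by a Schur complement that lies in $[1,1+X_{aa}/\lambda]$. Hence $F$ increases by an amount in $[0,X_{aa}]$, which gives (i).

Finally, $\nabla F(X)$ is $E-(E+X_A/\lambda)^{-1}$ padded with zeros, and its eigenvalues lie in $[0,1]$. Thus $D_F(Y,X)\le F(Y)+\nabla F(X)\fp X\le\Tr Y_A+\Tr X_A$.
\end{proof}

\subsection{The algorithm and its regret bound}

Dividing the decisions and $\tau$ by $\beta$ divides the regret and each $\Lambda_i$ by $\beta$. We therefore define and analyze the algorithm for $\beta=1$.

After round $t$, compute for $0\le j\le J$
\[
s_{t,j}=w^*_{t,2^jk},\qquad c_{t,j}=\frac{s_{t,j}}{\sqrt{j+1}},\qquad h_{t,j}=\min\Bigl\{s_{t,j},\ \max_{t'\le t}\gamma_{t'}\Bigr\},
\]
and put $s_{t,J+1}=w^*_{t,2^{J+1}k}=0$. The \emph{depth} of row $a$ is
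\[
n_{t,a}=\bigl|\{j\in\{0,\dots,J\}:w_{t,a}\le2s_{t,j}\}\bigr|.
\]
Since $s_{t,j}$ is non-increasing in $j$,
\begin{equation}\label{eq:depth}
w_{t,a}\le2s_{t,j}\ \text{ for } j<n_{t,a},\qquad w_{t,a}\ge2s_{t,j}\ \text{ for } j=n_{t,a}.
\end{equation}
Call a row \emph{heavy} in round $t$ if its depth is zero, and \emph{light} otherwise. An ordered pair of rows is \emph{mixed} if one is heavy and the other is light. Set
\[
m_t=\gamma_t\sum_{(a,b)\text{ mixed}}|L_{t,ab}|,\qquad M_t=\sum_{t'\le t}m_{t'},\qquad\theta_t=\sqrt{M_t/\tau},
\]
and $\rho_{t,a}=\sum_{t'\le t}\sqrt{n_{t',a}}\,\delta_{t',a}$. Our regularizer is $R_t=R^1_t+\dots+R^5_t$, with $R_0=0$ and
\begin{equation}\label{eq:R}
\begin{gathered}
R_t^1=4\int_0^\infty F_{\{a:\,w_{t,a}>u\},1}\,du,\qquad
R_t^2=\theta_tF_{[N],1},\qquad
R_t^3=8\sum_{j=0}^Jc_{t,j}F_{[N],4^{-j}},\\
R_t^4=2^{12}\sum_{j=0}^Jh_{t,j}\sum_{a}F_{\{a\},4^{-j}},\qquad
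R_t^5(X)=16\sum_a\rho_{t,a}X_{aa}.
\end{gathered}
\end{equation}
The integral is a sum of at most $N$ terms, so each decision solves a convex program of polynomial size. Neither $g$ nor $T$ is used. All coefficients and level sets grow with $t$. By Lemma~\ref{lem:F}(i), each $R_t^i$ is therefore nonnegative and non-decreasing in $t$.

The part $R^1$ handles entries between heavy rows, and $R^2$ handles mixed entries. The other three parts handle entries between light rows.

\begin{lemm}[Main lemma]\label{lem:main}
With all divergences evaluated at $(X_{t+1},X_t)$, let
\[
\Xi_t=L_t\fp(X_t-X_{t+1})-D_{R^1_{t-1}}-D_{R_t^2}-D_{R_t^3}-D_{R_t^4}-(R_t^5-R_{t-1}^5)(X_{t+1}).
\]
Then, with the convention $0/0=0$,
\[
\Xi_t\le4\sum_{a\text{ heavy}}\delta_{t,a}+\frac{2m_t}{\theta_t}+8\sum_{a\text{ light}}\sqrt{n_{t,a}}\,4^{-n_{t,a}}\delta_{t,a}.
\]
\end{lemm}
\begin{proof}
We omit the index $t$ where possible. The claim is trivial if $\gamma=0$, so let $\gamma>0$. Put $\Delta=X_t-X_{t+1}$, and let $x$ and $y$ be the diagonals of $X_t$ and $X_{t+1}$. We bound $L\fp\Delta$ by $\sum|L_{ab}\Delta_{ab}|$ and divide the nonzero entries of $L$ into three groups.

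\emph{Both rows heavy.} Let $v=\min\{w_{t-1,a},w_{t-1,b}\}$ and $d=|\Delta_{ab}|\le2$. Both rows belong to the level sets of $w_{t-1}$ with $u<v$. So Lemma~\ref{lem:F}(iii) gives $D_{R^1_{t-1}}\ge vd^2/2$. Since $d^2+(2-d^2/2)^2\le4$, the Cauchy--Schwarz inequality gives $\gamma d+v(2-d^2/2)\le2\sqrt{v^2+\gamma^2}$. With $\phi(v)=\sqrt{v^2+\gamma^2}-v$, this yields
\[
\gamma d-vd^2/2\le2\phi(v)\le2\phi(w_{t-1,a})+2\phi(w_{t-1,b}).
\]
By Lemma~\ref{lem:avg}, the contribution of this group minus $D_{R^1_{t-1}}$ is at most
\[
4\sum_{a\text{ heavy}}\frac{r_a}{\gamma}\,\phi(w_{t-1,a})\le4\sum_{a\text{ heavy}}\delta_a .
\]
The last step holds because $p\mapsto(w_{t-1,a}^2+p\gamma^2)^{1/2}$ is concave on $[0,1]$ and equals $w_{t,a}$ at $p=r_a/\gamma$.

\emph{Mixed pairs.} We have $D_{R_t^2}\ge\theta_t\Delta_{ab}^2/8$ for every entry. By Lemma~\ref{lem:avg}, the contribution of this group minus $D_{R_t^2}$ is at most $2m_t/\theta_t$.

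\emph{Both rows light.} For a light row $a$ with $r_a>0$, let $j_a$ be the largest $j\in\{0,\dots,n_a-1\}$ with $4^{-j}\ge\max\{x_a,y_a\}$. It exists because $j=0$ qualifies. Put $\lambda_a=4^{-j_a}$. By \eqref{eq:load} and \eqref{eq:depth},
\begin{equation}\label{eq:ch}
c_{t,j_a}\ge\frac{w_{t,a}}{2\sqrt{n_a}},\qquad h_{t,j_a}\ge\frac{r_a}2 .
\end{equation}
Charge each entry to whichever of its two indices has the larger $\lambda$, breaking ties arbitrarily. The entries of $L$ charged to $a$ have absolute values summing to at most $2r_a$. Each of them satisfies the hypothesis of Lemma~\ref{lem:F}(iii) with $\lambda=\lambda_a$. Say that $a$ \emph{drops} if $x_a>\lambda_a/4$ and $y_a<\lambda_a/8$.

Suppose $a$ drops. By positive semi-definiteness, the entries of $\Delta$ charged to $a$ have absolute value at most $2\lambda_a$, so they contribute at most $4r_a\lambda_a$. On the other hand, the term of $R_t^4$ indexed by $a$ and $j_a$ has divergence at least
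\[
2^{12}h_{t,j_a}\frac{(\lambda_a/8)^2}{8\lambda_a}=8h_{t,j_a}\lambda_a\ge4r_a\lambda_a.
\]
Different rows use different terms of $R^4_t$. So $D_{R_t^4}$ cancels the contribution of all dropping rows.

Suppose $a$ does not drop. If $j_a=n_a-1$, then $\lambda_a=4^{1-n_a}$. Otherwise $\max\{x_a,y_a\}>\lambda_a/4$, which forces $y_a\ge\lambda_a/8$. In both cases $\lambda_a\le8y_a+4^{1-n_a}$. Apply Lemma~\ref{lem:avg} to all entries charged to such rows, with $D=D_{R_t^3}$ and modulus $c_{t,j_a}/\lambda_a$ for the entries charged to $a$. By \eqref{eq:ch} and \eqref{eq:load}, their contribution minus $D_{R_t^3}$ is at most
\[
\sum_a\frac{2\gamma r_a\lambda_a}{4c_{t,j_a}}\le2\sum_a\sqrt{n_a}\,\delta_a\lambda_a\le16\sum_a\sqrt{n_a}\,\delta_ay_a+8\sum_a\sqrt{n_a}\,4^{-n_a}\delta_a,
\]
where the sums run over these rows. The first term on the right is at most $(R_t^5-R^5_{t-1})(X_{t+1})$. Adding the three groups proves the lemma.
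\end{proof}

\begin{theo}[Main theorem]\label{thm:main}
For every nonempty closed convex $\calK\subseteq\tK$, every $T$, and every sequence $L_1,\dots,L_T\in\tL$ with profile $\sigma$, FTRL with the regularizers \eqref{eq:R} satisfies
\[
\Reg\le C\,\Lambda(\sigma),
\]
where $C$ is a universal constant. One may take $C=2^{14}$.
\end{theo}
\begin{proof}
Let $\Omega_t=\theta_t+8\sum_jc_{t,j}+2^{12}\sum_jh_{t,j}$. By Lemma~\ref{lem:F}(ii),
\[
\sum_{i=2}^4\bigl(D_{R_t^i}-D_{R^i_{t-1}}\bigr)(X_{t+1},X_t)\le2\tau(\Omega_t-\Omega_{t-1}).
\]
Let $U$ be the best fixed matrix. Since each $R^i_t$ is non-decreasing in $t$, Lemma~\ref{lem:ftrl} gives
\begin{equation}\label{eq:start}
\Reg\le R_T(U)+2\tau\Omega_T+\sum_t\Xi_t .
\end{equation}

We first bound $R_T(U)$. By Lemma~\ref{lem:F}(i), we have $R_T^1(U)\le4\sum_aw_{T,a}U_{aa}\le4\Lambda_1$, because $U_{aa}\le1$ and $\Tr U\le k$. The same lemma gives $(R_T^2+R_T^3+R_T^4)(U)\le\tau\Omega_T$. In any round with $n_{t,a}>j$ we have $w_{t,a}\le2s_{T,j}$. So the increments $\delta_{t,a}$ in such rounds sum to at most $2s_{T,j}$, and
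\[
\rho_{T,a}=\sum_{j=0}^J(\sqrt{j+1}-\sqrt j)\sum_{t:\,n_{t,a}>j}\delta_{t,a}\le2\sum_jc_{T,j}.
\]
Hence $R_T^5(U)\le32\tau\sum_jc_{T,j}$.

Next we sum the bounds of Lemma~\ref{lem:main}. By \eqref{eq:depth} and Lemma~\ref{lem:count}, for every $n\ge0$,
\[
\sum_t\sum_{a:\,n_{t,a}=n}\delta_{t,a}\le2\sum_{i\le2^nk}\sigma_i\le2^{n+1}\Lambda_1 .
\]
Also $\sum_tm_t/\sqrt{M_t}\le2\sqrt{M_T}$ and $\sum_{n\ge1}\sqrt n\,2^{-n}\le2$. Therefore $\sum_t\Xi_t\le40\Lambda_1+4\sqrt{\tau M_T}$. Since $\tau\sigma_k\le\Lambda_1$, we have $\tau\sum_jc_{T,j}\le\Lambda_1+\Lambda_3$ and $\tau\sum_jh_{T,j}\le\Lambda_1+\Lambda_4$. Substituting in \eqref{eq:start},
\begin{equation}\label{eq:almost}
\Reg\le44\Lambda_1+7\sqrt{\tau M_T}+56(\Lambda_1+\Lambda_3)+3\cdot2^{12}(\Lambda_1+\Lambda_4).
\end{equation}

It remains to bound $M_T$. A mixed pair contains one heavy row and one light row, so
\[
m_t\le2\sum_{a\text{ heavy}}(w_{t,a}^2-w_{t-1,a}^2)\quad\text{and}\quad m_t\le2\sum_{a\text{ light}}(w_{t,a}^2-w_{t-1,a}^2).
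\]
The first inequality and Lemma~\ref{lem:count}, applied to the squared loads with $m=k$, give $M_T\le4\sum_{i\le k}\sigma_i^2$. A light row has current load at most $2\sigma_k$, so the second gives
\[
M_T\le2\sum_i\min\{\sigma_i^2,4\sigma_k^2\}\le8k\sigma_k^2+2\sum_{i>k}\sigma_i^2 .
\]
Together they imply $\sqrt{\tau M_T}\le2\Lambda_2+\sqrt8\,\Lambda_1$. The theorem now follows from \eqref{eq:almost}.
\end{proof}

The bound is tight for every profile. The proof is in Appendix~\ref{app:lower}.

\begin{theo}\label{thm:lower}
Let $\calK=\tK$ and $g>0$, and let $\sigma\in\mathbb R_+^N$ be non-increasing. For all sufficiently large $T$ the following holds. For every algorithm, possibly randomized and possibly knowing $\sigma$, there is a sequence in $\tL$ whose profile is at most $\sigma$ componentwise and on which the expected regret is at least $\Lambda(\sigma)/48$.
\end{theo}

The next corollary makes the comparison with Theorem~\ref{thm:old} explicit.

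\begin{coro}\label{cor:p}
The algorithm of Theorem~\ref{thm:main} satisfies, for all $p\ge1$ simultaneously,
\[
\Reg=O\bigl(p\,\beta^{1/p}\tau^{1-1/p}\|\sigma\|_p\bigr).
\]
It also satisfies $\Reg=O\bigl(\tau\sigma_1\sqrt{J+1}+\tau gJ\bigr)$.
\end{coro}
\begin{proof}
Let $B_p=\beta^{1/p}\tau^{1-1/p}\|\sigma\|_p$, and note that $\sigma_i\le i^{-1/p}\|\sigma\|_p$. For $p\ge2$, H\"older's inequality gives $\sum_{i\le k}\sigma_i^2\le k^{1-2/p}\|\sigma\|_p^2$. For $p<2$ we have $\sum_{i>k}\sigma_i^2\le\sigma_k^{2-p}\|\sigma\|_p^p\le k^{1-2/p}\|\sigma\|_p^2$. Hence $\Lambda_2\le\beta k^{1-1/p}\|\sigma\|_p\le2B_p$, and H\"older's inequality gives the same bound for $\Lambda_1$. Both $\Lambda_3$ and $\Lambda_4$ are at most $B_p\sum_{j\ge1}2^{-j/p}\le pB_p/\ln2$. Thus $\Lambda(\sigma)\le7pB_p$. For the second claim, replace each nonzero $\sigma_i$ in \eqref{eq:Lambda} by $\sigma_1$.
\end{proof}

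The case $p=2$ gives $O((\beta\tau\sum_t\|L_t\|_1^2)^{1/2})$, which implies the rate of Theorem~\ref{thm:old}. Smaller $p$ is better when the load is concentrated on fewer than $k$ rows. Larger $p$ is better when it is spread over many more than $k$ rows.

Proposition~\ref{prop:red} carries these bounds over to the OMP problems.

\begin{description}
\item[Online max-cut] has regret $O(\sum_i\sqrt{d_i})$, by the case $p=1$. The bound of~\cite{Chr,MHT} is $O(\sqrt{nT})$, and $\sum_i\sqrt{d_i}\le\sqrt{2nT}$. If $d_i=O(T/i^2)$, for example, our bound is $O(\sqrt T\ln n)$.
\item[Online gambling] has regret $O(G\ln n\sum_i\sqrt{d_i})$, where $d_i$ is the number of games of team $i$. This replaces $O(G\ln n\sqrt{nT})$.
\item[Online collaborative filtering] has regret $O(\Lambda(\sigma))$, where $\sigma$ lists each number $2G\sqrt{d_a}$ twice. For example, let $m=n=\tau$ and $G=1$, and let the $i$-th most frequent user and item each occur $\Theta(T/\sqrt{in})$ times. Then $\beta$ and $k$ are $\Theta(\sqrt n)$ and $\sigma_i=O(\sqrt T(in)^{-1/4})$, so all four terms in \eqref{eq:Lambda} are $O(n^{5/8}\sqrt T)$. The bounds of~\cite{MHT} and~\cite{FRS} are of order $n^{3/4}\sqrt T$ and $n^{3/4}\sqrt{T\ln n}$, respectively.
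\end{description}

Theorem~\ref{thm:lower} concerns the SDP problem, and we do not claim optimality for the last two applications. For max-cut, optimality holds for each query sequence.

\begin{prop}
Fix any query sequence for online max-cut. For every algorithm, even one that knows the sequence in advance, there are labels on which its expected regret is at least $\frac16\sum_i\sqrt{d_i}$.
\end{prop}
\begin{proof}
For independent uniform labels, the expected regret is $\frac12\E\max_z\sum_t(-y_tz_{i_t}z_{j_t})$. Let $d_i'$ count the queries joining $i$ to a smaller index. Choose $z_1,z_2,\dots$ in turn, each time making the sum over those $d_i'$ queries nonnegative. Their labels are independent of $z_1,\dots,z_{i-1}$. By Khintchine's inequality, the expected sum is at least $\sqrt{d_i'/2}$. The reverse order gives the same bound with $d_i-d_i'$ in place of $d_i'$. Averaging the two bounds and using $\sqrt{d_i'}+\sqrt{d_i-d_i'}\ge\sqrt{d_i}$, we get expected regret at least $\sum_i\sqrt{d_i}/(4\sqrt2)$.
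\end{proof}

\subsection{The constant in the worst case}

We have not optimized the constant in Theorem~\ref{thm:main}. For the worst-case bound, a different regularizer comes within $8\%$ of the best possible constant. The idea is to remove the diagonal of $X$ from the determinant and regularize it separately. Let $X^\circ$ denote $X$ with its diagonal set to zero.

\begin{theo}\label{thm:const}
Let $q=0.7$. For every nonempty closed convex $\calK\subseteq\tK$, FTRL with a suitable multiple of the fixed regularizer
\[
R(X)=-q^{-2}\ln\det(E+qX^\circ/\beta)+\sum_a(X_{aa}/\beta)^2
\]
has $\Reg\le1.86\,g\sqrt{\beta\tau T}$. For $c<\sqrt3$, no algorithm guarantees expected regret at most $c\,g\sqrt{\beta\tau T}$ on $(\tK,\tL)$ for all values of the parameters.
\end{theo}
\begin{proof}
The lower bound is proved in Appendix~\ref{app:const}. For the upper bound, let $\beta=1$ and $Z=E+qX^\circ$. This matrix has unit diagonal, and $Z\succeq\mathrm{diag}(1-qX_{aa})\succ0$. Hadamard's inequality and concavity of the logarithm give
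\[
0\ge\ln\det Z\ge\sum_a\ln(1-qX_{aa})\ge\tau\ln(1-q).
\]
Hence $0\le R\le\kappa\tau$ on $\tK$, where $\kappa=1-q^{-2}\ln(1-q)<3.458$.

The second derivative of $R$ in a direction $\Delta$ is $\|B\|_{\rm Fr}^2+2\sum_a\Delta_{aa}^2$, where $B=Z^{-1/2}\Delta^\circ Z^{-1/2}$. The unit vectors $u_a=Z^{1/2}e_a$ satisfy $u_a^\T Bu_b=\Delta^\circ_{ab}$, and in particular $u_a^\T Bu_a=0$. For $a\ne b$, write $u_b=\alpha u_a+\sqrt{1-\alpha^2}\,u'$ with a unit vector $u'\perp u_a$. Then $|\Delta_{ab}|\le|u_a^\T Bu'|$. By symmetry of $B$, we get $\|B\|_{\rm Fr}^2\ge2(u_a^\T Bu')^2\ge2\Delta_{ab}^2$. It follows that
\[
D_R(Y,X)\ge\max_{a,b}(Y_{ab}-X_{ab})^2 .
\]
Lemma~\ref{lem:ftrl} with $R_t=R/\eta$ now gives $\Reg\le\kappa\tau/\eta+\eta g^2T/4$. The best $\eta$ yields $g\sqrt{\kappa\tau T}$, and $\sqrt\kappa<1.86$.
\end{proof}

When $g$ and $T$ are known, as in Theorem~\ref{thm:old}, the two algorithms can be combined. Run the first until $C\Lambda$, evaluated at the current profile, exceeds $0.14g\sqrt{\beta\tau T}$, and then start the second. The round in which the threshold is crossed costs at most $2\beta g$. So the regret is always at most $4g\sqrt{\beta\tau T}$. It is also $O(\Lambda(\sigma))$, because a switch occurs only if $g\sqrt{\beta\tau T}=O(\Lambda(\sigma))$.

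\subsection{The vector case}

For diagonal losses every mixed entry is zero, so $M_T=0$ in \eqref{eq:almost}. Moreover, the lower bounds for $\Lambda_1$, $\Lambda_3$ and $\Lambda_4$ in Appendix~\ref{app:lower} use only diagonal matrices. Hence the minimax regret for a given profile over $\{x\in\mathbb R_+^N:\|x\|_\infty\le\beta,\ \|x\|_1\le\tau\}$ is $\Theta(\Lambda_1+\Lambda_3+\Lambda_4)$.

Thus $\Lambda_2$ is the additional cost of off-diagonal entries, and it can dominate. Let $\beta=g=1$, $\tau=k\ge2$, $N=k^2$ and $\sigma=(k,1,\dots,1)$. The minimax regret is then $\Theta(k\ln k)$ for vectors and $\Theta(k^{3/2})$ for matrices.

\section{Conclusion}

We determined the minimax regret of the online SDP problem with $\ell_1$-bounded losses for every profile of row loads, up to a universal constant. One FTRL algorithm attains it without knowing the profile. We also placed the best worst-case constant in $[\sqrt3,1.86]$.

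Three questions remain open here: (i) the exact value of this constant, (ii) an optimal bound in terms of the loads of individual entries when $\tau<N\beta$, and (iii) an update that avoids solving a convex program in each round.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct random loss sequences, independent of the algorithm, with $\E[L_t\mid L_1,\dots,L_{t-1}]=0$. Every algorithm then has expected loss zero. Its expected regret is at least the expected \emph{gain} $-\sum_tL_t\fp U$ of any $U\in\tK$ chosen in hindsight.

For each $i$ we obtain expected gain at least $\Lambda_i/12$, and every realization has profile at most $\sigma$. Taking the largest $\Lambda_i$ proves the theorem. Below, $n\ge J$ is an integer large enough that all losses lie in $\tL$. Sequences are padded with zero matrices to length $T$.

A \emph{walk of size $u$} on row $a$ consists of $n$ losses $\pm un^{-1/2}e_ae_a^\T$ with independent uniform signs. It adds $u^2$ to the squared load of $a$. Its gain $S$ is minus the sum of the coefficients, and Khintchine's inequality gives $\E S_+=\frac12\E|S|\ge u/\sqrt8$.

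\medskip\noindent\textbf{The term $\Lambda_1$.}
Run a walk of size $\sigma_i$ on each row $i\le k$. Let $U$ be diagonal, with $U_{ii}=\beta/2$ on the rows of positive gain and zero elsewhere. Then $U\in\tK$, and the expected gain is at least $\Lambda_1/6$.

\medskip\noindent\textbf{The term $\Lambda_2$.}
Let $V=\min\{\sum_{i\le k}\sigma_i^2,\sum_{i>k}\sigma_i^2\}$. If $V\le2k\sigma_k^2$, then $\Lambda_2\le\sqrt2\Lambda_1$ and the previous construction suffices. So assume $V>2k\sigma_k^2$.

Give each row $a\le k$ the capacity $\sigma_a^2$, and start with $a=1$. For $b=k+1,k+2,\dots$, attach $b$ to the current row, which we denote by $a(b)$. Let $v_b$ be the minimum of $\sigma_b^2$ and the remaining capacity of that row, and subtract $v_b$ from the capacity. When the capacity is exhausted, move to the next $a$. Stop when either set of rows runs out, and put $V'=\sum_bv_b$.

If all capacities are exhausted, then $V'\ge V$. Otherwise every $b>k$ is attached. Each exhausted row $a$ truncates at most one $v_b$, and by at most $\sigma_b^2\le\sigma_a^2$. So $\sum_{b>k}\sigma_b^2-V'\le V'$. In both cases $V'\ge V/2>k\sigma_k^2$.

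For each attached $b$, play $n$ losses $\pm\sqrt{v_b/(2n)}\,(e_{a(b)}e_b^\T+e_be_{a(b)}^\T)$ with independent uniform signs. They add $v_b$ to both squared loads, so each row $i$ ends with load at most $\sigma_i$. Let $S_b$ be minus the sum of the coefficients, so that $\E|S_b|\ge\sqrt{v_b}/2$. Take $U=zz^\T$ with
\[
z_a=\tfrac12\sqrt\beta\quad(a\le k),\qquad z_b=\tfrac12\,\mathrm{sgn}(S_b)\sqrt{\beta kv_b/V'}\quad(b\text{ attached}),
\]
and all other components zero. Every $z_i^2$ is at most $\beta/4$, and $\|z\|_2^2\le\beta k/2\le\tau$. Hence $U\in\tK$. The expected gain is
\[
2\sum_b\E[z_{a(b)}z_bS_b]\ge\frac\beta4\sqrt{kV'}\ge\frac{\Lambda_2}6 .
\]

\medskip\noindent\textbf{A tournament.}
The last two terms vanish if $J=0$, so let $J\ge1$. Put $s_j=\sigma_{2^jk}$, so that $s_{J+1}=0$. Place $2^Jk$ rows in a fixed knockout bracket with stages $j=J,J-1,\dots,1$. In stage $j$ the $2^jk$ remaining rows form pairs. The first row of each pair receives an independent \emph{test}, which is a sequence of diagonal losses on that row with gain distributed as some variable $S_j$. It advances if this gain is positive, and otherwise its partner advances.

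The two members of a pair have the same expected earlier gain, and the test is independent of the past. By induction, each of the $k$ winners has expected total gain $\sum_j\E(S_j)_+$. The diagonal matrix with entries $\beta/2$ on the winners therefore has expected gain at least
\begin{equation}\label{eq:tour}
\frac\tau2\sum_{j=1}^J\E(S_j)_+ .
\end{equation}
We choose the tests so that all loads are at most $s_j$ at the end of stage $j$. The final profile is then at most $\sigma$. Indeed, the rows eliminated in stage $j$ can be matched with the positions $2^{j-1}k+1,\dots,2^jk$, and the winners with $1,\dots,k$.

\medskip\noindent\textbf{The term $\Lambda_3$.}
The test in stage $j$ is a walk of size $u_j=\sum_{l=j}^J(s_l-s_{l+1})/\sqrt l$. By the triangle inequality,
\[
\Bigl(\sum_{i=j}^Ju_i^2\Bigr)^{1/2}\le\sum_{l=j}^J(s_l-s_{l+1})\sqrt{\frac{l-j+1}{l}}\le s_j,
\]
so the load condition holds. Moreover,
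\[
\sum_ju_j=\sum_ls_l(\sqrt l-\sqrt{l-1})\ge\frac12\sum_l\frac{s_l}{\sqrt l}.
\]
Thus \eqref{eq:tour} is at least $\Lambda_3/(4\sqrt8)\ge\Lambda_3/12$.

\medskip\noindent\textbf{The term $\Lambda_4$.}
Let $h_j=\min\{g,s_j\}/\sqrt2$. The test in stage $j$ lasts $n$ rounds. In each round the loss coefficient is $-h_j/n$ with probability $n/(n+1)$, and $h_j$ otherwise. After the first positive coefficient, the remaining losses of the test are zero.

If a positive coefficient occurs, the gain is negative and the row is eliminated. With probability $(n/(n+1))^n\ge1/e$ none occurs, and the gain is $h_j$. At the end of stage $j$, every squared load is therefore at most $h_j^2+\sum_{l\ge j}h_l^2/n\le2h_j^2\le s_j^2$. So the load condition holds, and \eqref{eq:tour} is at least $\Lambda_4/(2\sqrt2e)\ge\Lambda_4/8$. \qed

\section{Proof of the lower bound in Theorem \ref{thm:const}}\label{app:const}

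For a $k\times k$ matrix $W$, let $\mathrm{SDP}(W)=\max\{W\fp U:U\succeq0,\ U_{aa}=1\text{ for all }a\}$. We use the following result.

\begin{lemm}[Montanari and Sen {\cite[Theorem 5(a)]{MS}}]
Let $W$ be symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Then $\mathrm{SDP}(W)/k^{3/2}\to2$ in probability as $k\to\infty$.
\end{lemm}

We have $\mathrm{SDP}(W^\circ)=\mathrm{SDP}(W)-\Tr W\ge0$. Hence $\E\,\mathrm{SDP}(W^\circ)\ge(2-\epsilon_k)k^{3/2}$ for some $\epsilon_k\to0$.

Fix $\epsilon>0$ and an integer $k>\epsilon^{-2}$. Let $\beta=g=1$ and $\tau=k$. For a large integer $n$, put
\[
M=\lceil\sqrt{nk}/2\rceil,\quad\mu=M(M+1),\quad T_1=\lceil(1+\epsilon)k\mu\rceil,\quad N=T=T_1+n\tbinom k2 .
\]
All signs below are independent and uniform, so every algorithm has expected loss zero.

The first phase lasts $T_1$ rounds. Take an unused row $a$ and play $\pm e_ae_a^\T$ until its gain reaches $-1$ or $M$. In the second case \emph{accept} the row. Repeat until $k$ rows are accepted, and then play zero for the rest of the phase. If the phase ends with fewer than $k$ accepted rows, play zero in all later rounds and take $U=0$.

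The time $\zeta$ between acceptances is the time to reach $M$ for a simple random walk on $\{0,\dots,M\}$ that starts at $0$ and stays at $0$ in place of moving to $-1$. Its expected remaining time from state $i$ is $\mu-i(i+1)\le\mu$. Hence $\E\zeta=\mu$ and
\[
\E\zeta^2\le2\sum_{t\ge0}\E(\zeta-t)_+\le2\mu\sum_{t\ge0}\Pr(\zeta>t)=2\mu^2 .
\]
By Chebyshev's inequality, $k$ rows are accepted in time with probability at least $1-1/(\epsilon^2k)$.

On this event, the second phase plays $n$ losses $\pm\frac12(e_ae_b^\T+e_be_a^\T)$ for each unordered pair of accepted rows. Write the sum of these losses, restricted to the accepted rows, as $-\frac12\sqrt n\,W_n$. Every positive semi-definite matrix supported on the accepted rows, with unit diagonal there, lies in $\tK$. So the expected regret is at least
\[
\Bigl(1-\frac1{\epsilon^2k}\Bigr)\Bigl(kM+\frac{\sqrt n}2\,\E\,\mathrm{SDP}(W_n)\Bigr).
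\]
As $n\to\infty$, the matrix $W_n$ converges in distribution to $W^\circ$. The function $\mathrm{SDP}$ is continuous, and it is nonnegative on matrices with zero diagonal. Thus $\liminf_n\E\,\mathrm{SDP}(W_n)\ge(2-\epsilon_k)k^{3/2}$. Also $\lim_nT/n\le(3+\epsilon)k^2/4$. The ratio of the displayed bound to $\sqrt{kT}$ therefore has limit inferior at least
\[
\Bigl(1-\frac1{\epsilon^2k}\Bigr)\frac{3-\epsilon_k}{\sqrt{3+\epsilon}} .
\]
Letting $k\to\infty$ and then $\epsilon\to0$ gives $\sqrt3$. \qed

\end{document}
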